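\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Heralded cloning of classical state families\\ on a finite alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Matsumoto showed that the optimal asymptotic loss in turning $n$ samples from a smooth family into $rn$ samples is $\Vert\N(0,r\one)-\N(0,\one)\Vert_1$, whatever the family is. We ask what happens if the cloner may declare failure, provided that it succeeds with probability at least $e^{-nE}$.

For smooth, regular families of strictly positive distributions on a finite alphabet, with a compact convex parameter set of any dimension, we give a variational formula for the limit of the minimax loss, for every $r\geq1$ and every $E$. If the success probability decays subexponentially, Matsumoto's value remains optimal. For $E>0$ the loss vanishes exactly up to a finite rate $R(E)$, which does depend on the family.

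For a coin with bias in $[a,b]\subset(0,1)$, we find $R(\infty)=1/(b-a)$. As $E\to0$, a one-parameter family has $R(E)=1+k\sqrt{2E}+o(\sqrt E)$, where $k$ is the minimum of Efron's statistical curvature. The proof reduces the problem to Gaussian shifts and uses the strong (B)-theorem for Gaussian measures.
\end{abstract}

\section{Introduction}

An $(n,rn)$-cloner receives $n$ independent samples from an unknown member of a family $\{P_\theta\}$ and tries to return $rn$ of them. For smooth families with $m$ parameters, Matsumoto \cite{Matsumoto} proved that the optimal asymptotic $L^1$ loss is
\[
\delta_m(r):=\Vert\N(0,r\one_m)-\N(0,\one_m)\Vert_1\qquad(r\geq1).
\]
We put $\delta_m(r):=0$ for $r<1$. This loss is positive for every $r>1$, and it depends on the family only through $m$. The problem goes back to work on the information in additional observations \cite{LeCam,Helgeland,Mammen}. Its dependence on the dimension has since been studied under the name of sample amplification \cite{AGSV,AGHSV}, and a version for generic mixed quantum states is solved in \cite{FeiWang}.

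All these cloners must answer on every input. In quantum information one also considers \emph{heralded} cloners, which may declare failure and are judged only when they succeed \cite{DuanGuo,Fiurasek,CYY}. This paper asks whether Matsumoto's bound, and its independence of the family, survive heralding.

A coin shows that they need not. Suppose that its bias lies in $[a,b]\subset(0,1)$, and let $N=\lfloor rn\rfloor$. Fix $0\leq j\leq N-n$. On seeing $i$ heads, succeed with probability proportional to $\binom N{i+j}/\binom ni$, and output a uniformly random string of length $N$ with $i+j$ heads. Given success, the output has exactly the law of $N$ independent tosses conditioned to show between $j$ and $j+n$ heads. If $r<1/(b-a)$, a suitable $j$ makes this condition hold with probability tending to one, uniformly in the bias. The filter is the classical counterpart of those in \cite{Fiurasek,CYY}.

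We solve the general problem for smooth, regular families of strictly positive distributions on a finite alphabet, with a compact convex parameter set $\Theta\subset\R^m$. These assumptions are made precise in Section~\ref{sec:settings} and are in force throughout. Let $L_n(r,E)$ be the least worst-case loss of a heralded cloner whose success probability is at least $e^{-nE}$ on $\Theta$. We show that
\begin{equation}
\lim_{n\to\infty}L_n(r,E)=\inf_{(f,T)}\ \max_{\theta\in\Theta}\ \Delta\Big(\nabla^2f(\theta)-\sum_\omega T_\theta(\omega)\nabla^2\log P_\theta(\omega),\ rJ_\theta\Big).
\label{intro}
\end{equation}
Here $J_\theta$ is the Fisher information, and $\Delta$ is an explicit distance between two Gaussian distributions. The pair $(f,T)$ runs over an explicit convex set depending on $E$. Roughly, $e^{nf(\theta)}$ is the success probability and $T_\theta$ is the empirical distribution of the accepted samples. The formula has the following consequences.

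\begin{itemize}
\item If the success probability is $e^{-o(n)}$, the optimal loss is still $\delta_m(r)$.
\item The loss vanishes if and only if $r$ is at most a finite number $R(E)$. For $m=1$ the limit (\ref{intro}) equals $\delta_1(r/R(E))$, so heralding has exactly the effect of multiplying the sample size by $R(E)$.
\item For the family of all distributions with $P(\omega)\geq\alpha(\omega)$, where $\alpha>0$ and $\sum\alpha<1$, we have $R(\infty)=1/(1-\sum\alpha)$. In particular, the rate $1/(b-a)$ for the coin is optimal.
\item As $E\to0$, $R(E)=1+k\sqrt{2E}+o(\sqrt E)$, where for $m=1$ the constant $k$ is the minimum of Efron's curvature \cite{Efron}. For an exponential family over a convex set of natural parameters, $k=0$ and $R(E)=1+E/\kappa+O(E^2)$, with $\kappa=\min_Q\max_\theta D(Q\Vert P_\theta)$.
\end{itemize}

The closest earlier work on heralding concerns pure quantum clock states. Chiribella, Yang and Yao \cite{CYY} showed that $n$ copies can be turned into almost $n^2$, and that linear rates need only a polynomially small success probability. The classical situation differs in both respects. The link between heralded cloning and estimation with abstention, on which our lower bound rests, appears in \cite{CYY,Gendra}; see \cite{Combes} for limits on such estimation. That selection changes the Fisher information is well known in selective inference \cite{FST}.

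Section 2 compares Gaussian shift families. Section 3 states the main theorem, constructs the cloner, proves its optimality, and evaluates $R(E)$. Section 4 is a short discussion, and the appendix proves a smoothing lemma.

\section{Gaussian shift family}

\subsection{Conversion between two information matrices}

For an $m\times m$ matrix $H>0$ write $\gamma_H:=\N(0,H^{-1})$. Let $\mathcal A$ be the class of closed convex sets $A\subset\R^m$ with $A=-A$. We use two published results, valid for every $A\in\mathcal A$.

\begin{description}
\item[Anderson's inequality \cite{Anderson}.] We have $\gamma_H(A+z)\leq\gamma_H(A)$ for all $z$, and $\gamma_H(A)\leq\gamma_{H'}(A)$ if $H\leq H'$.
\item[The strong (B)-theorem \cite{CFM}.] The function $x\mapsto\gamma_\one(\mathrm{diag}(e^{x_1},\dots,e^{x_m})A)$ is log-concave on $\R^m$.
\end{description}

Let $H,G>0$. Choose linear coordinates in which $G=\one$ and $H=\mathrm{diag}(\lambda_i)$, and let $H\wedge G$ be the quadratic form $\mathrm{diag}(\min\{\lambda_i,1\})$. In the original coordinates, $H\wedge G=G^{1/2}\min\{G^{-1/2}HG^{-1/2},1\}G^{1/2}$, which is continuous in $(H,G)$. Define
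\[
\Delta(H,G):=\Vert\gamma_G-\gamma_{H\wedge G}\Vert_1 .
\]
This is the loss of converting $\N(h,H^{-1})$ into $\N(h,G^{-1})$ by adding noise in those directions in which the input is too precise. Such comparisons of Gaussian shifts are classical \cite{Torgersen,Swensen}. For singular $H\geq0$ we put $\Delta(H,G):=2$, which keeps $\Delta$ continuous.

\begin{lemma}
\label{lem:dual}
For $H,G>0$,
\[
\Delta(H,G)=2\max_{A\in\mathcal A}\{\gamma_G(A)-\gamma_H(A)\}.
\]
If $\Delta(H,G)>0$, the maximum is attained at
\[
A(H):=\{z:\ z^{\top}(G-H\wedge G)z\leq\log\det G-\log\det(H\wedge G)\}.
\]
\end{lemma}

\begin{proof}
By Anderson's inequality,
\[
\gamma_G(A)-\gamma_H(A)\leq\gamma_G(A)-\gamma_{H\wedge G}(A)\leq\Delta(H,G)/2 .
\]
If $\Delta(H,G)=0$, take $A=\R^m$. Otherwise take $A=A(H)$. This is the set where the density of $\gamma_G$ is at least that of $\gamma_{H\wedge G}$, so the second inequality is an equality. In the coordinates above, $A(H)$ constrains only the $z_i$ with $\lambda_i<1$, so the first is an equality too.
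\end{proof}

It follows that $\Delta(H,G)$ is nonincreasing in $H$, and that
\begin{equation}
\Delta(aH,aG)=\Delta(H,G)\quad(a>0),\qquad|\Delta(H,G)-\Delta(H,G')|\leq\Vert\gamma_G-\gamma_{G'}\Vert_1 .
\label{scale}
\end{equation}
Let $\lambda$ be the least eigenvalue of $G^{-1}H$. Taking a one-dimensional marginal on the one hand, and using $H\geq\lambda G$ on the other, we get
\begin{equation}
\delta_1(1/\lambda)\leq\Delta(H,G)\leq\delta_m(1/\lambda),
\label{sandwich}
\end{equation}
with the convention $\delta_m(\infty)=2$.

\subsection{Convex sets of information matrices}

A heralded cloner may accept several kinds of samples, which carry different information matrices. The next two lemmas will show that it gains nothing by mixing them.

\begin{lemma}
\label{lem:convex}
For $A\in\mathcal A$, the function $H\mapsto\gamma_H(A)$ is log-concave on the positive definite matrices. For all $G>0$ and $d\geq0$, the set $\{H\geq0:\Delta(H,G)\leq d\}$ is closed and convex.
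\end{lemma}

\begin{proof}
After a linear change of coordinates, two given matrices have the form $H_0=\mathrm{diag}(e^{2x_i})$ and $H_1=\mathrm{diag}(e^{2y_i})$. For $0\leq s\leq1$,
\[
(1-s)H_0+sH_1\geq\mathrm{diag}(e^{2(1-s)x_i+2sy_i}).
\]
Since $\gamma_H(A)=\gamma_\one(H^{1/2}A)$, the first claim follows from Anderson's inequality and the (B)-theorem. The second claim is trivial for $d\geq2$. For $d<2$, Lemma~\ref{lem:dual} exhibits the set as the intersection of the convex sets $\{H>0:\gamma_H(A)\geq\gamma_G(A)-d/2\}$. It is closed because $\Delta$ is continuous.
\end{proof}

\begin{lemma}
\label{lem:saddle}
Let $\mathcal H$ be a nonempty compact convex set of positive definite matrices, and let $G>0$. There is $A\in\mathcal A$ such that
\[
2\Big\{\gamma_G(A)-\max_{H\in\mathcal H}\gamma_H(A)\Big\}=\min_{H\in\mathcal H}\Delta(H,G).
\]
\end{lemma}

\begin{proof}
Let $H_0$ attain the minimum. If the minimum is zero, take $A=\R^m$. Otherwise fix $H_1\in\mathcal H$, and put $H_s:=(1-s)H_0+sH_1$ and $A_s:=A(H_s)$. By Lemma~\ref{lem:dual},
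\[
\gamma_G(A_s)-\gamma_{H_s}(A_s)=\tfrac12\Delta(H_s,G)\geq\tfrac12\Delta(H_0,G)\geq\gamma_G(A_s)-\gamma_{H_0}(A_s).
\]
Together with Lemma~\ref{lem:convex}, this gives
\[
\gamma_{H_0}(A_s)\geq\gamma_{H_s}(A_s)\geq\gamma_{H_0}(A_s)^{1-s}\gamma_{H_1}(A_s)^s .
\]
Hence $\gamma_{H_1}(A_s)\leq\gamma_{H_0}(A_s)$ for $0<s\leq1$. As $s\to0$, the indicator of $A_s$ tends to that of $A_0$ off the null set $\partial A_0$. Thus $\gamma_{H_1}(A_0)\leq\gamma_{H_0}(A_0)$ for every $H_1\in\mathcal H$, and $A=A_0$ has the required property.
\end{proof}

\section{Smooth family}

\subsection{Settings and statement of the main theorem}
\label{sec:settings}

Let $\Omega$ be a finite set, and $\mathcal P$ the set of probability distributions on it. Let $\Theta\subset\R^m$ be compact and convex, with nonempty interior. We assume that, on an open neighbourhood of $\Theta$, the map $\theta\mapsto P_\theta\in\mathcal P$ is $C^\infty$ and injective, all $P_\theta(\omega)$ are positive, and the Fisher information $J_\theta$ is positive definite. Fix a compact convex neighbourhood $\Theta_1$ of $\Theta$ inside this open set.

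Write $\ell_\theta:=\log P_\theta$ and $\ip T\phi:=\sum_\omega T(\omega)\phi(\omega)$, so that $J_\theta=-\ip{P_\theta}{\nabla^2\ell_\theta}$. Relative entropy is denoted by $D(\cdot\Vert\cdot)$. By compactness there is $c_0>0$ with
\begin{equation}
D(P_t\Vert P_\theta)\geq c_0|\theta-t|^2\qquad(\theta,t\in\Theta_1).
\label{c0}
\end{equation}
The \emph{type} of $x\in\Omega^n$ is its empirical distribution. There are at most $(n+1)^{|\Omega|}$ types, and the probability of the type $\tau$ under $P^n_\theta:=P_\theta^{\otimes n}$ satisfies \cite[Ch.~11]{CT}
\begin{equation}
(n+1)^{-|\Omega|}e^{-nD(\tau\Vert P_\theta)}\leq P_\theta^n\{\tau\}\leq e^{-nD(\tau\Vert P_\theta)}.
\label{types}
\end{equation}

Fix $r\geq1$ and put $N:=\lfloor rn\rfloor$. A \emph{heralded cloner} is a kernel $\Lambda(y|x)\geq0$ from $\Omega^n$ to $\Omega^N$ with $\sum_y\Lambda(y|x)\leq1$. Its success probability $s(\theta)$ is the total mass of $\Lambda(P_\theta^n)$, which we require to be positive. For $E\in[0,\infty]$ define
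\[
L_n(r,E):=\inf\Big\{\max_{\theta\in\Theta}\Big\Vert\frac{\Lambda(P_\theta^n)}{s(\theta)}-P_\theta^N\Big\Vert_1\ :\ \min_{\theta\in\Theta}s(\theta)\geq e^{-nE}\Big\}.
\]

An \emph{$E$-design} is a pair consisting of a $C^2$ function $f:\Theta\to\R$ and a continuous map $T:\Theta\to\mathcal P$ such that, for all $\theta,t\in\Theta$,
\begin{gather}
B(\theta,t):=f(\theta)-f(t)-\ip{T_t}{\ell_\theta-\ell_t}\geq0,\label{des1}\\
-E\leq f(t)\leq-D(T_t\Vert P_t).\label{des2}
\end{gather}
Condition (\ref{des1}) expresses that the samples accepted under $P_t$ are also accepted when they arise under $P_\theta$. Condition (\ref{des2}) bounds the success probability by the probability of seeing such a sample. The \emph{information} of the design is
\[
H_t:=\nabla^2f(t)-\ip{T_t}{\nabla^2\ell_t}.
\]
Since $B(\cdot,t)$ is minimal at $t$, we have
\begin{equation}
\nabla f(t)=\ip{T_t}{\nabla\ell_t},\qquad H_t\geq0
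\label{first}
\end{equation}
in the interior of $\Theta$, and by continuity on all of $\Theta$. Put
\begin{align*}
L(r,E)&:=\inf_{E\text{-designs}}\ \max_{t\in\Theta}\Delta(H_t,rJ_t),\\
R(E)&:=\sup\{\rho:\ \text{some $E$-design has }H_t\geq\rho J_t\text{ for all }t\in\Theta\}.
\end{align*}
The only $0$-design is $f=0$, $T_t=P_t$, and it has $H_t=J_t$. Thus $L(r,0)=\delta_m(r)$ and $R(E)\geq R(0)=1$. By (\ref{first}), the gradient $\nabla f$ is bounded uniformly over all designs. Integrating $H_t$ along a segment therefore shows that $R(\infty)<\infty$.

\begin{theorem}
\label{th:main}
Under the assumptions above, if $E_n\to E$ in $[0,\infty]$, then
\[
\lim_{n\to\infty}L_n(r,E_n)=L(r,E).
\]
In particular, the limit is $\delta_m(r)$ whenever $E_n\to0$.
\end{theorem}

Applying (\ref{sandwich}) to each design, we obtain the following.

\begin{corollary}
\label{cor:rate}
We have $\delta_1(r/R(E))\leq L(r,E)\leq\delta_m(r/R(E))$. Hence $L_n(r,E)\to0$ if and only if $r\leq R(E)$. If $m=1$, then $L_n(r,E)\to\delta_1(r/R(E))$.
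\end{corollary}

It suffices to prove Theorem~\ref{th:main} for finite $E$. Indeed, dividing $\Lambda$ by $\max_x\sum_y\Lambda(y|x)$ does not change its loss, and makes $s(\theta)\geq e^{-nE^*}$ with $E^*:=-\min_{\theta,\omega}\ell_\theta(\omega)$. So $L_n(r,E)$ is constant for $E\geq E^*$, while $L(r,\infty)=\inf_{E<\infty}L(r,E)$. The two halves of the theorem are Theorems~\ref{th:upper} and~\ref{th:lower} below.

\subsection{Local asymptotic normality and smoothing}

Let $\hat\theta_N(y)$ maximize the likelihood of $y\in\Omega^N$ over $\Theta_1$. Suppose that $\theta_N\to\theta\in\Theta$, and put $X_N:=\sqrt N(\hat\theta_N-\theta_N)$. We use the standard facts \cite{IH} that, under $P^N_{\theta_N}$,
\begin{equation}
X_N\Rightarrow\gamma_{J_\theta},\qquad
\log\frac{P^N_{\theta_N+z/\sqrt N}}{P^N_{\theta_N}}=z^\top J_\theta X_N-\tfrac12z^\top J_\theta z+o_P(1),
\label{lan}
\end{equation}
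uniformly for bounded $z$. The next lemma is a form of Le Cam's asymptotic sufficiency of efficient estimators; compare the uniform local asymptotic normality in \cite{Matsumoto}. We include a proof of the version that we need.

\begin{lemma}
\label{lem:rebuild}
There are Markov kernels $\Gamma_N$ from $\R^m$ to $\Omega^N$ such that
\[
\lim_{N\to\infty}\sup_{\theta\in\Theta}\big\Vert\Gamma_N\big(\N(\theta,(NJ_\theta)^{-1})\big)-P_\theta^N\big\Vert_1=0 .
\]
\end{lemma}

\begin{proof}
Let $\varphi$ be the density of $\N(0,\sigma^2\one)$. For $u\in\Theta_1$ put
\[
\Gamma_N(y|u):=P_u^N(y)\,\varphi\big(\sqrt N(u-\hat\theta_N(y))\big)/q_N(u),
\]
where $q_N(u)$ is the normalizing constant. For other $u$, output a fixed string.

Let $\theta_N\to\theta$ in $\Theta$, and let $Q_N$ be the output law at $\theta_N$. By (\ref{lan}), $q_N(\theta_N+z/\sqrt N)$ converges, uniformly for bounded $z$, to the density of $\N(0,J_\theta^{-1}+\sigma^2\one)$ at $0$. This is at most the density of $\gamma_{J_\theta}$ at $0$. In the integral defining $Q_N$, keep only the inputs $u=\theta_N+z/\sqrt N$ with $|z|\leq a$. Using (\ref{lan}) again, we get
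\[
\frac{Q_N}{P^N_{\theta_N}}\geq W_a(X_N)-o_P(1),\qquad
W_a(x):=\int_{|z|\leq a}e^{z^\top J_\theta(x-z)}\varphi(z-x)\,\mathrm dz .
\]
Since $\Vert Q-P\Vert_1=2\Ex_P(1-Q/P)_+$, it follows that
\[
\limsup_N\Vert Q_N-P^N_{\theta_N}\Vert_1\leq2\int(1-W_a)_+\,\mathrm d\gamma_{J_\theta}.
\]
By Jensen's inequality, $W_\infty(x)\geq e^{-\sigma^2\mathrm{tr}J_\theta}$ for all $x$. Letting $a\to\infty$ thus bounds the upper limit by $2\sigma^2\max_\Theta\mathrm{tr}J_\theta$. As $\Theta$ is compact, the same bound holds for the upper limit of the supremum over $\Theta$. Finally, let $\sigma$ tend to zero sufficiently slowly with $N$.
\end{proof}

The lower bound will produce a function $f$ which need not be differentiable, whereas the cloner needs a smooth one satisfying strict inequalities. One lemma serves both purposes.

Let $f:\Theta\to[-E,0]$ be continuous and \emph{semiconvex}, meaning that $f+K|\theta|^2$ is convex for some $K$. By Alexandrov's theorem, $f$ has a second order Taylor expansion at almost every point. Its distributional Hessian is the sum of the resulting locally integrable function $\nabla^2f$ and a positive semidefinite singular measure \cite[\S\S6.3--6.4]{EG}. Define
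\begin{align*}
S_t:=\{T\in\mathcal P:\ &f(t)\leq-D(T\Vert P_t),\text{ and}\\
&f(\theta)\geq f(t)+\ip T{\ell_\theta-\ell_t}\text{ for all }\theta\in\Theta\}.
\end{align*}
This set is compact and convex. At an interior point $t$ where the expansion exists, every $T\in S_t$ satisfies
\begin{equation}
\nabla f(t)=\ip T{\nabla\ell_t},\qquad H(t,T):=\nabla^2f(t)-\ip T{\nabla^2\ell_t}\geq0 .
\label{weakfirst}
\end{equation}

\begin{lemma}
\label{lem:smooth}
Let $0<E<\infty$, and let $f$ be as above. Suppose that for almost every $t$ there is $T\in S_t$ with $\Delta(H(t,T),rJ_t)\leq d$. Let $d'>d$. Then there are a compact convex neighbourhood $\Theta'\subset\Theta_1$ of $\Theta$, smooth maps $\tilde f:\Theta'\to\R$ and $\tilde T:\Theta'\to\mathcal P$, and $c>0$, such that for all $\theta,t\in\Theta'$,
\[
\tilde B(\theta,t)\geq c|\theta-t|^2,\qquad-E<\tilde f(t)\leq-D(\tilde T_t\Vert P_t),\qquad\Delta(\tilde H_t,rJ_t)\leq d'.
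\]
Here $\tilde B$ and $\tilde H$ are formed from $(\tilde f,\tilde T)$ as for a design.
\end{lemma}

The proof is in the appendix.

\subsection{Asymptotic cloner built from a design}

\begin{theorem}
\label{th:upper}
If $E_n\to E<\infty$, then $\limsup_nL_n(r,E_n)\leq L(r,E)$.
\end{theorem}

\begin{proof}
Suppose first that $E>0$, and let $d'>L(r,E)$. Apply Lemma~\ref{lem:smooth} to an $E$-design with $\max_t\Delta(H_t,rJ_t)<d'$, and drop the tildes. Then $H_t\geq2c\one$ on $\Theta'$.

Choose types $\tau_t$, measurably in $t\in\Theta'$, with $\Vert\tau_t-T_t\Vert_1\leq|\Omega|/n$. Put
\[
c_n:=\inf_{t\in\Theta'}e^{-nf(t)}P_t^n\{\tau_t\}.
\]
We have $f(t)\leq-D(T_t\Vert P_t)$, and $D(T\Vert P_t)$ is uniformly continuous on $\mathcal P\times\Theta'$. Hence (\ref{types}) gives $c_n\geq e^{-o(n)}$. For $\varepsilon>0$, the cloner works as follows.

\begin{description}
\item[(I)] Draw $t$ uniformly from $\Theta'$. If the input has type $\tau_t$, continue with probability $c_ne^{nf(t)}/P_t^n\{\tau_t\}$. In every other case declare failure.
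\item[(II)] Put $U:=t+n^{-1/2}\xi$, where $\xi\sim\N(0,\Sigma_t+\varepsilon\one)$ and
\[
\Sigma_t:=(H_t\wedge rJ_t)^{-1}-H_t^{-1}\geq0 .
\]
\item[(III)] Output a string drawn from $\Gamma_N(\cdot|U)$.
\end{description}

We have $P_\theta^n\{\tau\}/P_t^n\{\tau\}=e^{n\ip\tau{\ell_\theta-\ell_t}}$. So, under $P_\theta^n$, the joint density of $t$ and success is
\[
\frac{c_n}{\mathrm{vol}\,\Theta'}\,e^{nf(t)+n\ip{\tau_t}{\ell_\theta-\ell_t}}
=\frac{c_ne^{nf(\theta)}}{\mathrm{vol}\,\Theta'}\,\exp\{-nB(\theta,t)+O(|\theta-t|)\}.
\]
Let $\theta_n\to\theta$ in $\Theta$. Evaluate this density at $\theta_n$ and at $t=\theta_n+z/\sqrt n$. For each $z$ the point $t$ is eventually interior to $\Theta'$, and the last factor tends to $e^{-z^\top H_\theta z/2}$. This factor is also bounded by a constant times $e^{-c|z|^2}$. Dominated convergence now gives two conclusions.

First, $s(\theta_n)\geq e^{nf(\theta_n)-o(n)}$. Since $\min f>-E$ and the sequence $\theta_n$ is arbitrary, $\min_\Theta s\geq e^{-nE_n}$ for large $n$.

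Second, given success, the law of $\sqrt n(t-\theta_n)$ tends to $\gamma_{H_\theta}$ in $L^1$. As $\Sigma_t$ is continuous and $\varepsilon>0$, the law of $\sqrt n(U-\theta_n)$ tends in $L^1$ to $\N(0,(H_\theta\wedge rJ_\theta)^{-1}+\varepsilon\one)$. By Lemma~\ref{lem:rebuild} and $N/n\to r$, the upper limit of the worst-case loss is at most
\[
\max_{\theta\in\Theta}\big\Vert\N\big(0,(H_\theta\wedge rJ_\theta)^{-1}+\varepsilon\one\big)-\gamma_{rJ_\theta}\big\Vert_1 .
\]
As $\varepsilon\to0$ this tends to $\max_\theta\Delta(H_\theta,rJ_\theta)\leq d'$.

If $E=0$, replace (I) by $t:=\hat\theta_n$, and take $\Sigma_t=0$. This cloner never fails. By (\ref{lan}) and Scheff\'e's lemma, the law of $\sqrt n(U-\theta_n)$ tends in $L^1$ to $\N(0,J_\theta^{-1}+\varepsilon\one)$. Letting $\varepsilon\to0$ gives the bound $\delta_m(r)$, as in \cite{Matsumoto}.
\end{proof}

\subsection{Minimax property}

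After an arbitrary selection, the accepted samples need not form a locally asymptotically normal family. However, selection based on the data does not change the posterior distribution given the data. We therefore use a Bayesian argument, with a prior that nearly cancels the success probability. The device of touching $f$ from above by a quadratic function is borrowed from the theory of viscosity solutions \cite{CIL}.

\begin{theorem}
\label{th:lower}
If $E_n\to E<\infty$, then $\liminf_nL_n(r,E_n)\geq L(r,E)$.
\end{theorem}

\begin{proof}
Let $d$ be the lower limit. Along a subsequence, choose cloners $\Lambda_n$ with success probabilities $s_n\geq e^{-nE_n}$ and worst-case losses tending to $d$. Let $w_n(\tau)$ be the sum of $\Lambda_n(y|x)$ over all $y$ and all $x$ of type $\tau$. Then
\[
f_n(\theta):=\frac1n\log s_n(\theta)=\frac1n\log\sum_\tau w_n(\tau)e^{n\ip\tau{\ell_\theta}}.
\]
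The gradient of $f_n$ is an average of the vectors $\ip\tau{\nabla\ell_\theta}$. Its Hessian is the same average of the matrices $\ip\tau{\nabla^2\ell_\theta}$, plus $n$ times a covariance matrix. So the $f_n$ are uniformly Lipschitz and uniformly semiconvex. Along a further subsequence they converge uniformly to a continuous semiconvex $f:\Theta\to[-E,0]$.

Fix an interior point $t$ at which $f$ has a second order expansion, and fix $\eta>0$. Put
\[
g(\theta):=f(t)+\nabla f(t)^\top(\theta-t)+\tfrac12(\theta-t)^\top(\nabla^2f(t)+\eta\one)(\theta-t).
\]
Choose a closed ball $V\subset\Theta$ centred at $t$ on which
\[
f(\theta)-g(\theta)\leq-\frac\eta4|\theta-t|^2,\qquad\max_\omega\Vert\nabla^2\ell_\theta(\omega)-\nabla^2\ell_t(\omega)\Vert\leq\frac\eta4 .
\]
On $V\times\Omega^n\times\Omega^N$ consider the probability measure
\[
\Pi_n(\mathrm d\theta,x,y)\propto e^{-ng(\theta)}P_\theta^n(x)\Lambda_n(y|x)\,\mathrm d\theta .
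\]
The density of $\theta$ is proportional to $e^{n(f_n-g)}$. Since $f_n\to f$ uniformly and $f-g$ has its unique maximum at $t$, we have $\theta\to t$ in $\Pi_n$-probability.

\smallskip
\emph{Step 1: the accepted types.} Let $\tau$ be the type of $x$. Outside an event of $\Pi_n$-probability at most $(n+1)^{|\Omega|}e^{-\sqrt n}$,
\begin{equation}
w_n(\tau)e^{n\ip\tau{\ell_\theta}}\geq e^{-\sqrt n}s_n(\theta).
\label{typical}
\end{equation}
The left side is at most $P_\theta^n\{\tau\}$. Also, $s_n(\theta')\geq w_n(\tau)e^{n\ip\tau{\ell_{\theta'}}}$ for every $\theta'\in\Theta$. Hence (\ref{typical}) and (\ref{types}) imply
\[
f_n(\theta)\leq-D(\tau\Vert P_\theta)+n^{-1/2},\qquad
f_n(\theta')\geq f_n(\theta)+\ip\tau{\ell_{\theta'}-\ell_\theta}-n^{-1/2}.
\]
So if pairs $(\theta_n,\tau_n)$ satisfy (\ref{typical}) and $\theta_n\to t$, every limit point of $\tau_n$ lies in $S_t$. Therefore $S_t$ is nonempty, and $\mathrm{dist}(\tau,S_t)\to0$ in $\Pi_n$-probability.

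\smallskip
\emph{Step 2: the posterior.} Given $(x,y)$, the density of $\theta$ on $V$ is proportional to $e^{-n\Phi_\tau(\theta)}$, where $\Phi_\tau(\theta):=g(\theta)-\ip\tau{\ell_\theta}$. Suppose that $\tau_n\to T\in S_t$. By (\ref{weakfirst}) and the choice of $V$, we have $\nabla\Phi_{\tau_n}(t)\to0$, and $\nabla^2\Phi_{\tau_n}\geq\frac\eta2\one$ on $V$ for large $n$. Thus the minimizer $\theta_n^*$ of $\Phi_{\tau_n}$ on $V$ tends to $t$. By Taylor's formula at $\theta_n^*$ and dominated convergence, the posterior law of $\sqrt n(\theta-\theta^*_n)$ tends in $L^1$ to $\gamma_{H(t,T)+\eta\one}$.

For $A\in\mathcal A$, let $\mathcal E_n$ be the event $\sqrt n(\hat\theta_N(y)-\theta)\in A$. Along the sequence $\tau_n$, Anderson's inequality bounds its posterior probability by $\gamma_{H(t,T)+\eta\one}(A)+o(1)$, uniformly in $y$. By Step 1 and the compactness of $S_t$,
\begin{equation}
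\limsup_n\Pi_n(\mathcal E_n)\leq\max_{T\in S_t}\gamma_{H(t,T)+\eta\one}(A).
\label{post}
\end{equation}

\smallskip
\emph{Step 3: the output.} Given $\theta$, the law of $y$ is $\Lambda_n(P_\theta^n)/s_n(\theta)$, which is within $d+o(1)$ of $P_\theta^N$ in $L^1$. Since $\theta\to t$ in probability and $\partial A$ is a null set, (\ref{lan}) gives
\begin{equation}
\liminf_n\Pi_n(\mathcal E_n)\geq\gamma_{rJ_t}(A)-d/2 .
\label{out}
\end{equation}

\smallskip
\emph{Step 4: conclusion.} Take $A$ from Lemma~\ref{lem:saddle}, applied to $G=rJ_t$ and the compact convex set $\mathcal H=\{H(t,T)+\eta\one:T\in S_t\}$. Then (\ref{post}) and (\ref{out}) give
\[
\min_{T\in S_t}\Delta(H(t,T)+\eta\one,rJ_t)\leq d .
\]
Let $\eta\to0$. By compactness and continuity, some $T\in S_t$ has $\Delta(H(t,T),rJ_t)\leq d$. This holds for almost every $t\in\Theta$.

If $E>0$, Lemma~\ref{lem:smooth} yields, for each $d'>d$, a pair whose restriction to $\Theta$ is an $E$-design with $\max_t\Delta(\tilde H_t,rJ_t)\leq d'$. Hence $L(r,E)\leq d$. If $E=0$, then $f=0$ and $S_t=\{P_t\}$, so $d\geq\Delta(J_t,rJ_t)=\delta_m(r)$.
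\end{proof}

\subsection{Exponential families}

In this subsection
\[
P_\theta(\omega)=P(\omega)e^{\theta^\top X(\omega)-\psi(\theta)},
\]
so that $\Theta$ is a convex set of natural parameters. Let $C$ be the convex hull of $X(\Omega)$, and let $M:=\nabla\psi(\Theta)$ be the set of means. For a design put $F:=f+\psi$. By (\ref{first}),
\begin{equation}
\nabla F(t)=\ip{T_t}X\in C,\qquad H_t=\nabla^2F(t),\qquad J_t=\nabla^2\psi(t).
\label{expo}
\end{equation}

\begin{theorem}
\label{th:homothety}
Suppose that $C=\rho M+v$ for some $\rho>0$ and $v\in\R^m$. Then $R(\infty)=\rho$ and $L(r,\infty)=\delta_m(r/\rho)$.
\end{theorem}

\begin{proof}
Using a triangulation of $C$ with vertices in $X(\Omega)$, choose $T_t$ continuously with $\ip{T_t}X=\rho\nabla\psi(t)+v$. Let $f(\theta):=(\rho-1)\psi(\theta)+v^\top\theta-K$, with $K$ so large that $f(t)\leq-D(T_t\Vert P_t)$ on $\Theta$. Then $B(\theta,t)=\rho D(P_t\Vert P_\theta)$ and $H_t=\rho J_t$. Hence $R(\infty)\geq\rho$ and $L(r,\infty)\leq\delta_m(r/\rho)$.

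Conversely, take any design. If $H_t>0$ on $\Theta$, then $\nabla F$ is injective, and (\ref{expo}) gives
\[
\int_\Theta\det H_t\,\mathrm dt\leq\mathrm{vol}\,C=\rho^m\int_\Theta\det J_t\,\mathrm dt .
\]
So, whether or not $H_t$ is singular somewhere, there is $t$ with $\det H_t\leq\rho^m\det J_t$. This proves $R(\infty)\leq\rho$.

It remains to show that $\Delta(H_t,rJ_t)\geq\delta_m(r/\rho)$ at this $t$. We may assume $H_t>0$ and $r>\rho$, and use coordinates with $J_t=\one$. Let $A$ be the centred ball that attains the maximum in Lemma~\ref{lem:dual} for the pair $(\rho\one,r\one)$. The set $H_t^{1/2}A$ has at most the volume of $\sqrt\rho A$, and centred balls maximize $\gamma_\one$ among sets of given volume. Thus $\gamma_{H_t}(A)\leq\gamma_{\rho\one}(A)$, and Lemma~\ref{lem:dual} gives the claim.
\end{proof}

The hypothesis always holds for $m=1$, where $\rho$ is the length of $C$ divided by the length of $M$. It also holds for the family of all distributions on $m+1$ letters with $P(\omega)\geq\alpha(\omega)$, where $\alpha>0$ and $\sum\alpha<1$. In that case $\Theta$ is convex because each $\ell_\theta(\omega)$ is concave, and $\rho=1/(1-\sum\alpha)$.

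\begin{theorem}
\label{th:flat}
(i) Let $\kappa:=\min_{Q\in\mathcal P}\max_{\theta\in\Theta}D(Q\Vert P_\theta)$. Then $R(E)\leq1+E/\kappa$ for all $E$, and $R(E)=1+E/\kappa+O(E^2)$ as $E\to0$.

(ii) Consider a coin whose bias $p$ satisfies $|2p-1|\leq\mu$, where $0<\mu<1$. Put $I(x):=\frac{1+x}2\log(1+x)+\frac{1-x}2\log(1-x)$. Then
\[
R(E)=\max\{\rho\in[1,1/\mu]:\ I(\rho\mu)-\rho I(\mu)\leq E\}.
\]
\end{theorem}

\begin{proof}
(i) For a probability measure $\pi$ on $\Theta$ with mean $\bar\theta$,
\[
\int D(Q\Vert P_\theta)\,\mathrm d\pi=D(Q\Vert P_{\bar\theta})+\int\psi\,\mathrm d\pi-\psi(\bar\theta).
\]
The minimax theorem therefore gives $\kappa=\max_\pi\{\int\psi\,\mathrm d\pi-\psi(\bar\theta)\}>0$. If an $E$-design has $H_t\geq\rho J_t$, then $f-(\rho-1)\psi$ is convex. Jensen's inequality for the optimal $\pi$ yields
\[
(\rho-1)\kappa\leq\int f\,\mathrm d\pi-f(\bar\theta)\leq E .
\]
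Conversely, let $Q$ attain $\kappa$. For $\rho>1$ close to $1$, put
\[
f(\theta):=(\rho-1)D(Q\Vert P_\theta)-E,\qquad T_t:=\rho P_t-(\rho-1)Q .
\]
Then $B(\theta,t)=\rho D(P_t\Vert P_\theta)$, $H_t=\rho J_t$, and $D(T_t\Vert P_t)=O((\rho-1)^2)$. So (\ref{des2}) holds for some $\rho=1+E/\kappa-O(E^2)$.

(ii) Here $X=\pm1$, $\psi=\log\cosh$, and $\Theta=[-\theta_1,\theta_1]$ with $\tanh\theta_1=\mu$. The function $I$ is the Legendre transform of $\psi$. The upper bound in (\ref{des2}) reads
\begin{equation}
F(t)-tF'(t)+I(F'(t))\leq0 .
\label{coin}
\end{equation}
Suppose that $F''\geq\rho\psi''$ with $\rho\geq1$. By reflection we may assume $F'(0)\geq0$. Then $y:=F'(\theta_1)$ lies in $[\rho\mu,1]$, and $F(\theta_1)\geq-E+\rho\psi(\theta_1)$. Since $I(y)-\theta_1y$ increases for $y\geq\mu$, inequality (\ref{coin}) at $\theta_1$ gives
\[
E\geq\rho\psi(\theta_1)-\theta_1\rho\mu+I(\rho\mu)=I(\rho\mu)-\rho I(\mu).
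\]
Conversely, let $\rho\in[1,1/\mu]$ satisfy this inequality. Take $F=\rho\psi-E$, and let $T_t$ have mean $F'(t)$. Then (\ref{des1}) holds, $f\geq-E$, and $H_t=\rho J_t$. With $x=\tanh t$, the left side of (\ref{coin}) is $I(\rho x)-\rho I(x)-E$. This is nondecreasing in $|x|$, so (\ref{coin}) holds on $\Theta$.
\end{proof}

For example, if the bias lies in $[0.45,0.55]$, the largest rate is $10$. Doubling the sample requires $E\geq I(0.2)-2I(0.1)\approx0.0101$.

\subsection{Curved families}

We return to a general smooth family. Define
\[
\mathcal N_t:=\{\nu\in\R^\Omega:\ \ip{P_t}\nu=0,\ \ip{P_t}{\nu\nabla\ell_t}=0,\ \ip{P_t}{\nu^2}\leq1\}.
\]
Let $k_t\geq0$ be the largest number such that
\[
-\ip{P_t}{\nu\nabla^2\ell_t}\geq k_tJ_t\quad\text{for some }\nu\in\mathcal N_t .
\]
The set $\mathcal N_t$ is the unit ball of a continuously varying subspace of $L^2(P_t)$, so $k_t$ is continuous. For $m=1$, $k_tJ_t$ is the norm of the component of $\ell_t''$ orthogonal to $1$ and $\ell'_t$. In that case $k_t$ is Efron's statistical curvature \cite{Efron}.

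Efron and Hinkley \cite{EH} showed that the curvature governs the fluctuations of the observed information. The next theorem says that, to order $\sqrt E$, the best a cloner can do is to accept the samples whose observed information is unusually large.

\begin{theorem}
\label{th:curved}
Let $k:=\min_{t\in\Theta}k_t$. As $E\to0$,
\[
R(E)=1+k\sqrt{2E}+o(\sqrt E).
\]
\end{theorem}

\begin{proof}
Let $0<\eta<1$. There is a continuous choice $\nu_t\in\mathcal N_t$ with
\[
-\ip{P_t}{\nu_t\nabla^2\ell_t}\geq(k-\eta)J_t .
\]
Indeed, near any point one can project and rescale a vector that is optimal at that point. The conditions on $\nu_t$ are convex, so a partition of unity joins these local choices.

Put $a:=(1-\eta)\sqrt{2E}$, $f:=-E$ and $T_t:=P_t(1+a\nu_t)$. For small $E$ we have $T_t\in\mathcal P$ and $D(T_t\Vert P_t)\leq a^2/2+O(a^3)\leq E$. Since $\nu_t$ is orthogonal to $\nabla\ell_t$, inequality (\ref{c0}) gives
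\[
B(\theta,t)=D(P_t\Vert P_\theta)-a\ip{P_t\nu_t}{\ell_\theta-\ell_t}\geq(c_0-O(a))|\theta-t|^2\geq0 .
\]
So $(f,T)$ is an $E$-design, and $H_t\geq(1+a(k-\eta))J_t$. This proves the lower bound.

For the upper bound, suppose that along a sequence $E\to0$ there are $E$-designs with $H_t\geq(1+k'\sqrt{2E})J_t$. Put $\sigma_t:=(T_t-P_t)/\sqrt{2E}$ and $h:=f/\sqrt{2E}$. By (\ref{des2}), $h\to0$ uniformly and $D(T_t\Vert P_t)\leq E$. The latter implies $\sum_\omega\sigma_t(\omega)^2/P_t(\omega)\leq1+o(1)$, uniformly in $t$. By (\ref{first}) and the definition of $H_t$,
\[
\ip{\sigma_t}{\nabla\ell_t}=\nabla h(t),\qquad\nabla^2h(t)-\ip{\sigma_t}{\nabla^2\ell_t}\geq k'J_t .
\]
The derivatives of $h$ tend to zero as distributions in the interior of $\Theta$. Let $\sigma^*$ be a weak-$*$ limit point of $\sigma$ in $L^\infty$. Closed convex constraints pass to this limit. Hence, for almost every $t$, we have $\sigma^*_t/P_t\in\mathcal N_t$ and $-\ip{\sigma_t^*}{\nabla^2\ell_t}\geq k'J_t$. Thus $k'\leq k_t$ almost everywhere, and by continuity $k'\leq k$.
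\end{proof}

\section{Discussion}

For the families considered here, the universality found in \cite{Matsumoto} extends to all cloners with success probability $e^{-o(n)}$. At a positive exponent the loss depends on the size of the family and on its curvature. Since every rate above one costs an exponentially small success probability, heralding does not increase the expected number of good samples.

The formula for $L(r,E)$ is not in closed form in general. By Lemma~\ref{lem:convex}, however, the $E$-designs with loss at most $d$ form a convex set, so it is a quasiconvex minimization problem. Our proofs use the method of types and the boundedness of the log-likelihood. They do not cover infinite sample spaces, which \cite{Matsumoto} allows in the deterministic case, or noncommuting quantum states.

\appendix

\section{Proof of Lemma \ref{lem:smooth}}

Restrict $t$ to a Borel set of full measure on which $\nabla^2f$ is defined and Borel. The conditions $T\in S_t$ and $\Delta(H(t,T),rJ_t)\leq d$ then define a Borel set of pairs $(t,T)$. By the Jankov--von Neumann theorem there is a Lebesgue measurable choice $T_t$ satisfying them for almost every $t$. Below, all $O(\cdot)$ and $o(\cdot)$ terms refer to $\varepsilon\to0$ and are uniform in the other variables.

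\medskip\noindent\emph{Averaging.}
Let $u$ be a random point with a smooth density. Choose it, and $a>0$, so that the closed $a$-neighbourhood of its support lies in the interior of $\Theta$. Put
\[
\theta^u:=(1-\varepsilon)\theta+\varepsilon u,
\]
and let $\Theta'$ be the closed $\varepsilon a$-neighbourhood of $\Theta$. For small $\varepsilon$ we have $\Theta'\subset\Theta_1$. By convexity, $\theta^u$ is interior to $\Theta$ for all $\theta$ in a neighbourhood of $\Theta'$. On this neighbourhood define
\[
\bar f(\theta):=\Ex f(\theta^u),\qquad\bar T_t:=\Ex\,T_{t^u}.
\]
These are rescaled convolutions with a smooth function, so they are smooth. We can write
\[
\bar f(\theta)-\bar f(t)-\ip{\bar T_t}{\ell_\theta-\ell_t}=b(\theta,t)+e(\theta,t),
\]
where
\begin{align*}
b(\theta,t)&:=\Ex\big[f(\theta^u)-f(t^u)-\ip{T_{t^u}}{\ell_{\theta^u}-\ell_{t^u}}\big],\\
e(\theta,t)&:=\Ex\ip{T_{t^u}}{(\ell_{\theta^u}-\ell_\theta)-(\ell_{t^u}-\ell_t)}.
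\end{align*}
Since $T_{t^u}\in S_{t^u}$ almost surely, $b\geq0$. Also $b(t,t)=0$, so the $\theta$-gradient of $b$ vanishes at $\theta=t$. The singular part of the Hessian of $f$ is positive semidefinite, whence
\begin{equation}
\nabla^2_\theta b(\theta,t)|_{\theta=t}\geq(1-\varepsilon)^2\bar H_t,\qquad\bar H_t:=\Ex H(t^u,T_{t^u}).
\label{bhess}
\end{equation}
The first and second $\theta$-derivatives of $e$ are $O(\varepsilon)$, because $\ell$ has bounded derivatives up to third order on $\Theta_1$.

\medskip\noindent\emph{Correcting the gradient.}
The vector
\[
v_t:=\nabla\bar f(t)-\ip{\bar T_t}{\nabla\ell_t}=\nabla_\theta e(\theta,t)|_{\theta=t}
\]
is smooth in $t$ and is $O(\varepsilon)$. Put $Y_t(\omega):=P_t(\omega)\,v_t^\top J_t^{-1}\nabla\ell_t(\omega)$. Then $Y_t=O(\varepsilon)$, $\sum_\omega Y_t(\omega)=0$, and $\ip{Y_t}{\nabla\ell_t}=v_t$. Thus
\[
e_1(\theta,t):=e(\theta,t)-\ip{Y_t}{\ell_\theta-\ell_t}
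\]
vanishes together with its $\theta$-gradient at $\theta=t$, and its $\theta$-Hessian is $O(\varepsilon)$ on $\Theta'$.

\medskip\noindent\emph{Mixing with the trivial design.}
Let $\lambda:=\sqrt\varepsilon$. With a constant $K$ to be chosen, put
\[
\tilde f:=(1-\lambda)\bar f-K\varepsilon,\qquad\tilde T_t:=(1-\lambda)(\bar T_t+Y_t)+\lambda P_t .
\]
Then
\[
\tilde B(\theta,t)=(1-\lambda)\{b(\theta,t)+e_1(\theta,t)\}+\lambda D(P_t\Vert P_\theta).
\]
By (\ref{c0}), this is at least $(c_0\sqrt\varepsilon-O(\varepsilon))|\theta-t|^2$, which gives the first assertion for small $\varepsilon$.

Next, $\tilde T_t=(1-\lambda)\bar T_t+\lambda Q_t$ with $Q_t:=P_t+(1-\lambda)Y_t/\lambda=P_t+O(\sqrt\varepsilon)$. For small $\varepsilon$, $Q_t$ is a probability distribution with $D(Q_t\Vert P_t)=O(\varepsilon)$. Hence $\tilde T_t\in\mathcal P$. By the convexity of relative entropy and $\ell_{t^u}=\ell_t+O(\varepsilon)$,
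\[
D(\tilde T_t\Vert P_t)\leq(1-\lambda)\Ex D(T_{t^u}\Vert P_{t^u})+O(\varepsilon)\leq-(1-\lambda)\bar f(t)+O(\varepsilon).
\]
So $\tilde f(t)\leq-D(\tilde T_t\Vert P_t)$ for a suitable $K$ independent of $\varepsilon$. Since $E>0$, we also have $\tilde f\geq-E+E\sqrt\varepsilon-K\varepsilon>-E$ for small $\varepsilon$. This is the second assertion.

Finally, put $\beta:=(1-\lambda)(1-\varepsilon)^2$. By (\ref{bhess}), for small $\varepsilon$,
\[
\tilde H_t\geq\beta\bar H_t+\lambda J_t-O(\varepsilon)\one\geq\beta\bar H_t .
\]
We have $J_t/\beta=J_{t^u}+o(1)$. Hence (\ref{scale}) gives, almost surely,
\[
\Delta(H(t^u,T_{t^u}),rJ_t/\beta)\leq d+o(1).
\]
By Lemma~\ref{lem:convex}, the mean $\bar H_t$ satisfies the same bound. Therefore
\[
\Delta(\tilde H_t,rJ_t)\leq\Delta(\beta\bar H_t,rJ_t)=\Delta(\bar H_t,rJ_t/\beta)\leq d+o(1),
\]
which is at most $d'$ for small $\varepsilon$. \ \rule{0.5em}{0.5em}

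\end{document}
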